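# An efficient approximation scheme for welfare maximization with stochastic valuation functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to divide items with independent random values among teams of given sizes, when a team is worth the expectation of a symmetric function of its members' values. For an unbounded number of teams, only constant-factor approximations of the maximum welfare were known, even if each team is worth its expected best value. We give a deterministic $(1-\epsilon)$-approximation whose running time is $2^{C(\epsilon)d}$ times a fixed polynomial, where $d$ is the number of distinct valuation functions. The number of teams, their sizes and the discrete item distributions are arbitrary. The result holds for functions that are concave, with diminishing returns, in the numbers of members reaching each value. These include the maximum, sums of top values, position auction welfare, constant elasticity of substitution functions, and concave functions of a sum. Without concavity, the problem is APX-hard even for identical teams with a symmetric submodular function. Under Gap-ETH, the exponential dependence on $d$ is necessary.

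## 1 Introduction

An online platform that forms teams usually has to form many of them from one population. Workers are divided among projects, players among squads, and bidders among simultaneous auctions. Individual performance is uncertain, and the output of a group depends on it non-linearly. A standard model is the *stochastic valuation function*

$$u(S)=\mathbb E[f(X_S)],\qquad S\subseteq\Omega=\{1,\dots,n\}, \tag{1}$$

where $X_1,\dots,X_n$ are independent nonnegative random variables and $X_S$ is the vector obtained by setting the values outside $S$ to zero. In the *welfare maximization problem*, team $j\in\{1,\dots,m\}$ has such a function $u_j$ and a size $k_j\ge1$. The goal is to attain

$$\mathrm{OPT}=\max\Big\{\sum_{j=1}^m u_j(S_j):\ S_1,\dots,S_m\text{ disjoint},\ |S_j|\le k_j\Big\}. \tag{2}$$

Vojnović and Wang (2022) developed sketches of (1) for two applications: selecting one best set, and maximizing welfare. For the first, approximation schemes are known for several important functions $f$. For the second, we are not aware of a scheme even when all teams have the same size and $f$ is the maximum.

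The second problem has difficulties of its own. We cannot enumerate a description of each of the $m$ teams. Teams operate at different scales, so different parts of an item's distribution matter to different teams. An item can also be indispensable to one team and negligible to another. We address these difficulties with a sketch that is a *concave* function of fractional team membership once one of a constant number of configurations has been fixed.

### 1.1 Summary of contributions

We call $f$ *count-concave* if it is a nondecreasing concave function, with diminishing returns, of the numbers of items that reach each value (Definition 2.1). The five families tabulated by Vojnović and Wang (2022) have this property.

Our main result, Theorem 4.2, is a deterministic $(1-\epsilon)$-approximation for (2) with count-concave functions. If there are $d$ distinct functions among $u_1,\dots,u_m$, it runs in time $2^{C(\epsilon)d}|I|^{O(1)}$, where $|I|$ is the input size. It is therefore an efficient polynomial-time approximation scheme (EPTAS) for constant $d$, and a PTAS for $d=O(\log n)$.

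As a consequence, we obtain a PTAS when each team has its own weight, its own number of counted top values, or its own elasticity of substitution (Corollary 4.1). We also show that item prices approximately support an optimal allocation in large markets (Corollary 4.2).

Neither hypothesis can be dropped. Without concavity, (2) is APX-hard for $d=1$ and equal team sizes (Theorem 5.1). With concavity but unrestricted $d$, it is again APX-hard, and time $2^{o(d)}|I|^{O(1)}$ is impossible under Gap-ETH (Theorem 5.2).

### 1.2 Related work

Kleinberg and Raghu (2018) studied team selection under (1) using individual test scores. Sekar et al. (2021) extended this approach to welfare maximization, with an approximation factor logarithmic in the largest team size $k$. Vojnović and Wang (2022) obtained a deterministic factor arbitrarily close to 8 for their standard examples, in polynomial time when $k=O(\log n/\log\log n)$.

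If $f$ is monotone and submodular, so is $u$ (Asadpour and Nazerzadeh, 2016). The randomized algorithm of Vondrák (2008) then achieves a fraction $1-1/e$ of the optimum. For general submodular functions this is optimal with polynomially many value queries (Mirrokni et al., 2008), while demand queries allow a small improvement (Feige and Vondrák, 2010).

For a single team, Chen et al. (2016), Mehta et al. (2020), and Segev and Singla (2021) gave approximation schemes for the expected maximum. Liu (2026) treated sums of top values under packing constraints, and Li and Yuan (2013) treated utilities of sums by Poisson approximation. Gravin et al. (2024) used a concave Poisson relaxation to obtain a PTAS for position auctions, which is an EPTAS when $k\ge\log n$. The case $m=1$ of our theorem removes that restriction.

For many groups, Alon et al. (1998) gave schemes for functions of deterministic machine loads, and De et al. (2020) for the expected makespan of Poisson jobs.

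Our proofs borrow several ideas. Separating extreme tails and applying Poisson approximation to unlikely values are standard in the single-team papers above. Ibrahimpur and Swamy (2020) controlled expected symmetric norms, up to constants, through expected counts at geometrically spaced ranks. Our two rounding steps adapt arguments of Shmoys and Tardos (1993) and Beck and Fiala (1981).

### 1.3 Organization of the paper

Section 2 defines the function class. Section 3 constructs the sketch, and Section 4 applies it to welfare maximization. Section 5 states the hardness results, and Section 6 concludes. All proofs are in Appendix A.

## 2 Problem formulation

Item distributions are given explicitly, with rational probabilities, on values $0=a_0<a_1<\dots<a_D$. For a value $x$, let $e(x)\in\{0,1\}^D$ have $t$-th coordinate $\mathbb 1\{x\ge a_t\}$. The *count vector* of $(x_1,\dots,x_n)$ is $N=\sum_i e(x_i)$. We call its indices *levels*.

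**Definition 2.1.** A function $f$ is *count-concave* if $f(x)=F(\sum_i e(x_i))$ for a nondecreasing concave $F:\mathbb R_+^D\to\mathbb R_+$ with $F(0)=0$ and

$$F(N+A)-F(N)\ \ge\ F(N'+A)-F(N')\quad\text{for all }N\le N',\ A\ge0. \tag{3}$$

**Examples and properties.** If $\psi$ is nondecreasing and $\psi(0)=0$, then $\sum_i\psi(x_i)$ is a nonnegative linear function of $N$. Hence $g(\sum_i\psi(x_i))$ is count-concave for every nondecreasing concave $g$ with $g(0)=0$. Nonnegative combinations of count-concave functions are count-concave. This gives the examples in Table 1. Note that the first four are convex in the values $x$.

*Table 1: Count-concave functions. Here $x_{(r)}$ is the $r$-th largest value.*

| Function | $f(x)$ | Representation |
|---|---|---|
| Maximum | $x_{(1)}$ | $\sum_t(a_t-a_{t-1})\min\{1,N(t)\}$ |
| Top $h$ | $x_{(1)}+\dots+x_{(h)}$ | $\sum_t(a_t-a_{t-1})\min\{h,N(t)\}$ |
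| Position auction | $\sum_r\beta_rx_{(r)}$, $\beta_1\ge\beta_2\ge\dots\ge0$ | combination of top-$h$ functions |
| CES | $(\sum_ix_i^r)^{1/r}$, $r\ge1$ | $\psi(x)=x^r$, $g(s)=s^{1/r}$ |
| Concave of a sum | $g(\sum_ix_i)$ | $\psi(x)=x$ |
| Success probability | $1-\prod_i(1-x_i)$, $x_i<1$ | $\psi(x)=-\log(1-x)$, $g(s)=1-e^{-s}$ |

Let $\phi(x)=F(e(x))$ be the worth of a single value. By (3), $F$ is subadditive, and for $x'\le x$ and $N\ge0$,

$$0\le F(N+e(x))-F(N+e(x'))\le\phi(x)-\phi(x'). \tag{4}$$

For any $B>0$, the function $\min\{F,B\}$ also satisfies Definition 2.1. Since $F$ can absorb the numerical values, we relabel them from now on so that $a_t=t$.

**Computation model.** The teams are divided into $d$ *classes*, and teams in one class have the same function $u_j$. Classes may differ both in $F$ and in the item distributions. Sizes within a class are arbitrary. Each $F$ is given by a value oracle with rational answers of polynomial length. Irrational $\psi$ and $g$ in Table 1 can be replaced by rational piecewise linear functions at the cost of a factor $1+\epsilon$. If $\sum_jk_j\le n$, monotonicity lets us fill every team to exactly its size.

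## 3 Sketching algorithm and approximation guarantee

In this section we fix one class and a *scale* $V>0$, and approximate $\min\{u(S),V\}$ to within $O(\epsilon V)$. Assume that $1/\epsilon$ is an integer and is at least 100. Set

$$\eta=\epsilon^3,\quad M=\eta^{-5},\quad q=M/\eta,\quad \delta=(\eta/q)^2,\quad J=2M/\delta,\quad q'=J/\eta .$$

These numbers depend only on $\epsilon$, and $q'$ is an integer multiple of $q$. Let $B=V/\epsilon^2$, so that $\eta B=\epsilon V$. Write $\bar F=\min\{F,B\}$ and $\bar\phi=\min\{\phi,B\}$, and let $\bar u$ be the stochastic valuation function defined by $\bar F$.

### 3.1 Distribution discretization

Very large values contribute almost additively. Define $w_i=\mathbb E[(\phi(X_i)-B)_+]$ and $w(S)=\sum_{i\in S}w_i$.

**Lemma 3.1.** For every $S$,
$$\big|\min\{u(S),V\}-\min\{\bar u(S)+w(S),V\}\big|\le2\epsilon V.$$
If $u(S)\le V$, then $w(S)\le2V$.

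The proof is in Appendix A.1.

Partition $\{0,\dots,D\}$ into *coarse cells*, the maximal intervals on which $\lfloor q\bar\phi/B\rfloor$ is constant. Let $0=\theta_0<\dots<\theta_p$ be their left endpoints, so $p\le q$, and put $\theta_{p+1}=D+1$. Define *fine cells* in the same way using $q'$. Every fine cell lies within a coarse cell.

**Algorithm 1** (run separately for each item $i$).

1. Compute $w_i$, the vector $\Lambda_i=\mathbb E[e(X_i)]$, and the probabilities $\pi_{ib}=\mathbb P(\theta_b\le X_i<\theta_{b+1})$.
2. Move the mass of $X_i$ in each fine cell to the cell's left endpoint.
3. Round every mass at a positive value down to a multiple of $1/q'^2$, and move the remainder to 0. Call the resulting distribution $Q_i$.
4. If $w_i\le V$, round it down to a multiple $\hat w_i$ of $B/q'$. The *type* of $i$ is $(Q_i,\hat w_i)$. Items with $w_i>V$ are not used at this scale.

There are at most $(q'^2+1)^{q'}(q'+1)$ types.

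### 3.2 The sketch valuation function

**Definition 3.1.** A *configuration* $c$ at scale $V_c=V$ consists of:

- a *cut* $a\in\{1,\dots,p+1\}$;
- a list of at most $J$ *slots*, where slot $s$ has a type $(Q_s,\hat w_s)$;
- *rates* $\lambda_a,\dots,\lambda_p$, which are nonnegative multiples of $\eta/q$ with sum at most $M$.

For each class and scale, the number of configurations is at most an integer $K=2^{\mathrm{poly}(1/\epsilon)}$.

Fix $c$. Levels $t<\theta_a$ are *lower* and the others are *upper*. We write $A\|Z$ for the vector that equals $A$ on the lower levels and $Z$ on the upper levels. An item is *light* if $\mathbb P(X_i\ge\theta_a)\le\delta$ and $w_i\le\delta V$.

The configuration determines a random vector $Z_c$ on the upper levels. Draw one value from $Q_s$ for each slot $s$ and round it down to the left endpoint of its coarse cell. Draw $J$ further values, each equal to $\theta_b$ with probability $\lambda_b/J$ and to 0 otherwise. All draws are independent, and $Z_c$ is their count vector on the upper levels. Its support size is at most $2^{\mathrm{poly}(1/\epsilon)}$.

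**Definition 3.2.** A *fractional team* $\omega=(x,y)$ for $c$ has, for each slot $s$, a probability vector $x_s$ over the items of that slot's type. It also has a vector $y\in[0,1]^n$ supported on light items. Its expected count vector is
$$\Lambda_\omega=\sum_s\mathbb E_{Y\sim Q_s}[e(Y)]+\sum_iy_i\Lambda_i,$$
with the convention $\Lambda_\omega(D+1)=0$. We require

$$\Big|\sum_iy_i\pi_{ib}-\lambda_b\Big|\le\frac\eta q\ \ (a\le b\le p),\qquad \Lambda_\omega(\theta_a)\le M,\qquad \Lambda_\omega(\theta_{a-1})\ge M-1\ \text{ if }a>1. \tag{5}$$

The *load* of $\omega$ is the vector $y+\sum_sx_s$. Its *size* is the sum of the coordinates of its load.

The fractional teams for $c$ form a polytope $\mathcal P_c$. On this polytope we define the *sketch valuation function*

$$v_c(\omega)=\min\Big\{V,\ \ \mathbb E[\bar F(\Lambda_\omega\|Z_c)]+\sum_s\hat w_s+\sum_iy_iw_i\Big\}. \tag{6}$$

The distribution of $Z_c$ does not depend on $\omega$, and $\Lambda_\omega$ is affine in $\omega$. Therefore $v_c$ is concave. It can be evaluated exactly with $2^{\mathrm{poly}(1/\epsilon)}$ oracle calls.

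### 3.3 Approximation guarantee

Let $\rho_0=0$ and $\rho_\ell=\eta M(1+\eta)^{\ell-1}$ for $\ell\ge1$. *Band* $\ell$ of $\omega$ is the set of levels $t$ with $\rho_{\ell-1}\le\Lambda_\omega(t)<\rho_\ell$. Each nonempty band is an interval, because $\Lambda_\omega$ is nonincreasing.

**Definition 3.3.** A set $S$ *realizes* $\omega\in\mathcal P_c$ if it is the disjoint union of one item of the prescribed type for each slot and a set $T$ of light items, where $\Delta=\mathbb 1_T-y$ satisfies:

- (R1) $|\sum_i\Delta_i\pi_{ib}|\le\eta/q$ for $a\le b\le p$;
- (R2) $|\sum_i\Delta_i\Lambda_i(t)|\le\eta\rho_\ell$ whenever $t$ is an endpoint of band $\ell$;
- (R3) $|\sum_i\Delta_iw_i|\le\epsilon V$.

**Theorem 3.2.** Let $f$ be count-concave.

(i) If $S$ realizes $\omega\in\mathcal P_c$, then $|\min\{u(S),V\}-v_c(\omega)|\le25\epsilon V$.

(ii) Every $S$ with $u(S)\le V$ realizes a fractional team with load $\mathbb 1_S$, for some configuration at scale $V$.

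The proof is in Appendix A.2. Few values reach the upper levels, so the counts there are described by the slots and a Poisson approximation. Counts at the lower levels concentrate, except possibly inside a single coarse cell, where errors cost little.

## 4 Using sketches in welfare maximization

Fix a finite set of scales for each class. A *plan* gives each team $j$ weights $z_{jc}\ge0$ on the configurations of its class, with $\sum_cz_{jc}\le1$. For each $z_{jc}>0$, it specifies a fractional team $\omega_{jc}\in\mathcal P_c$ of size at most $k_j$. We require $\sum_{j,c}z_{jc}\,\mathrm{load}(\omega_{jc})\le\mathbb 1$. The *value* of the plan is

$$\Phi=\sum_{j,c}z_{jc}\big(v_c(\omega_{jc})-25\epsilon V_c\big).$$

In the variables $z_{jc}$ and $z_{jc}\omega_{jc}$, the plans form a polytope. In these variables $\Phi$ is concave, being a sum of perspectives of concave functions.

A concave function with a value oracle and a known bound can be maximized over an explicit rational polytope, to any additive error $\xi$, in deterministic time polynomial in the encoding length and $\log(1/\xi)$ (Grötschel et al., 1988, Section 4.3). We can thus compute nearly optimal plans.

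Call a configuration $c$ *split* if $0<z_{jc}<1$ for some $j$.

**Lemma 4.1.** A plan of value $\Phi$ can be converted, in deterministic time polynomial in its size and $|I|$, into a feasible allocation with welfare at least $\Phi-2\sum_{c\text{ split}}V_c$.

The proof is in Appendix A.3. The loss is at most two teams per configuration, regardless of how many teams and distinct sizes there are. Over geometrically decreasing scales these losses are summable. Only the largest scales therefore require enumeration.

**Algorithm 2.** Let $\mu=\max_{i,j}u_j(\{i\})$, which we may assume is positive, and let $R=2K/\epsilon^2$.

1. Enumerate $U\in\{\mu,2\mu,\dots,2^{\lceil\log_2n\rceil}\mu\}$ and positive integers $g_1,\dots,g_d$ with sum at most $2d$. Put $U_\tau=g_\tau U/d$.
2. Give class $\tau$ the scales $2^{-s}U_\tau$ for integers $0\le s\le\log_2(m/\epsilon)$. A configuration of this class is *high* if $V_c>\epsilon U_\tau/K$, and *low* otherwise.
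3. For each of the $R$ largest teams of each class (all its teams, if there are fewer), enumerate a high configuration or the choice "none".
4. Consider plans in which each team with a chosen configuration puts weight 1 on it, and all other teams use only low configurations. If there are any, maximize $\Phi$ among them to within $\epsilon\mu$.
5. Over all choices, keep the plan with the largest $\Phi-8\epsilon U$, and round it using Lemma 4.1.

**Theorem 4.2.** Suppose that the teams fall into $d$ classes with count-concave functions. For every $\epsilon>0$, a deterministic algorithm finds an allocation with welfare at least $(1-\epsilon)\mathrm{OPT}$ in time
$$2^{C(\epsilon)d}\,|I|^{O(1)},\qquad C(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}.$$
The exponent of $|I|$ is an absolute constant.

The proof is in Appendix A.4. The theorem also covers natural cases in which all the valuation functions are different.

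**Corollary 4.1.** With item distributions common to all teams and arbitrary sizes $k_j$, problem (2) has a PTAS in each of the following cases:

(i) $u_j=\alpha_ju$ for one count-concave function and arbitrary weights $\alpha_j\ge0$;

(ii) team $j$ is worth the expected sum of its top $h_j$ values, for arbitrary $h_j$;

(iii) team $j$ has a CES function with an arbitrary exponent $r_j\ge1$.

Our second corollary is in the spirit of the Shapley–Folkman argument for approximate equilibria (Starr, 1969). Its error does not grow with the number of different items. Let $u^*$ be the largest value of a single feasible team.

**Corollary 4.2.** In the setting of Theorem 4.2, there are item prices $\mathsf p_i\ge0$ such that every optimal allocation $S_1,\dots,S_m$ satisfies
$$\sum_j\Big[\max_{|S|\le k_j}\big(u_j(S)-\mathsf p(S)\big)-\big(u_j(S_j)-\mathsf p(S_j)\big)\Big]+\mathsf p\Big(\Omega\setminus\bigcup_jS_j\Big)\le\epsilon\,\mathrm{OPT}+2^{\mathrm{poly}(1/\epsilon)}d\,u^*.$$

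Both corollaries are proved in Appendix A.5.

## 5 Hardness results

Unless P = NP, the running time in Theorem 4.2 cannot be made polynomial in $1/\epsilon$. Indeed, deterministic values and a capped sum encode 3-Partition with $d=1$.

We next consider the two hypotheses of the theorem. If we remove concavity from Definition 2.1 but keep (3), then $f$ is still symmetric, monotone and submodular. These properties are not enough.

**Theorem 5.1.** There is $\epsilon_0>0$ such that it is NP-hard to approximate (2) within $1-\epsilon_0$ when all teams have the same size and the same valuation function, given by an explicit nondecreasing $F$ that satisfies $F(0)=0$ and (3).

**Theorem 5.2.** There is $\epsilon_0>0$ such that it is NP-hard to approximate (2) within $1-\epsilon_0$ for count-concave functions and unrestricted $d$. Under Gap-ETH, no algorithm achieves this ratio in time $2^{o(d)}|I|^{O(1)}$. Both statements hold for teams of bounded size and two-point item distributions common to all teams.

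The proofs are in Appendices A.6 and A.7.

## 6 Conclusion

For the standard stochastic valuation functions, welfare can be approximated to any accuracy in polynomial time, for any number of teams of any sizes and up to logarithmically many classes. The scheme relies on concavity in the counts, which lets us average fractional teams without losing value. Submodularity alone does not suffice.

Our running time is doubly exponential in a power of $1/\epsilon$, so the scheme is not a practical algorithm. It would be useful to reduce this dependence, and to determine the best approximation ratio when the number of classes is unrestricted.

## A Proofs

### A.1 Proof of Lemma 3.1

We omit the argument $S$. If $\bar u>V$, both minima equal $V$. Suppose that $\bar u\le V$, and write $W=f(X_S)$ and $\xi_i=(\phi(X_i)-B)_+$. Markov's inequality applied to $\min\{W,B\}$ gives
$$\mathbb P(W>B)\le\epsilon^2,\qquad \mathbb P(W>V/\epsilon)\le\epsilon .$$

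By monotonicity,
$$(W-B)_+\ge\sum_{i\in S}\xi_i\,\mathbb 1\{\xi_{i'}=0\text{ for all }i'\in S\text{ with }i'<i\}.$$
Each indicator is independent of $\xi_i$ and equals 1 when $W\le B$. Thus $u-\bar u\ge(1-\epsilon^2)w$. In particular, $u\le V$ implies $w\le2V$.

For the other direction we use a stopping argument in the manner of Hoffmann-Jørgensen (1974). Reveal the items of $S$ in order. Let $\sigma$ be the first item at which $f$ of the revealed values exceeds $V/\epsilon$, and let $W'$ be $f$ of the values after $\sigma$. Put $W'=0$ if there is no such item. Independence and monotonicity give $\mathbb E[W']\le\epsilon u$. By subadditivity,
$$(W-B)_+\le\frac V\epsilon\,\mathbb 1\{W>B\}+\sum_{i\in S}\xi_i+W'.$$
Taking expectations gives $u-\bar u\le\epsilon V+w+\epsilon u$.

We have shown that $u\ge(1-\epsilon^2)(\bar u+w)$ and $\bar u+w\ge(1-\epsilon)u-\epsilon V$. Taking minima with $V$ proves the lemma. ∎

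### A.2 Proof of Theorem 3.2

Rescale so that $B=1$ and $\epsilon V=\eta$. For part (i), let $S$ realize $\omega$, and write $\Lambda=\Lambda_\omega$.

**Slots.** Step 2 of Algorithm 1 lowers $\bar\phi$ by at most $1/q'$, and step 3 moves mass at most $1/q'$. We can therefore couple $X_i$ with $Y_i\sim Q_i$ so that $Y_i\le X_i$ and $\mathbb E[\bar\phi(X_i)-\bar\phi(Y_i)]\le2/q'$.

Replace $X_i$ by $Y_i$ for every item in a slot. Let $N$ be the count vector of these values together with the values in $T$. By (4) applied to $\bar F$,

$$|\bar u(S)-\mathbb E[\bar F(N)]|\le2J/q'=2\eta. \tag{7}$$

Note that $\mathbb E[N]=\Lambda+\sum_i\Delta_i\Lambda_i$.

**Upper levels.** Round every value that is at least $\theta_a$ down to the left endpoint of its coarse cell. This leaves the lower counts unchanged. Let $Z$ be the resulting vector of upper counts. By (5) and (R1), the expected number of rounded values is at most $M+\eta\le2M$. By (4),

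$$|\mathbb E[\bar F(N)]-\mathbb E[\bar F(N\|Z)]|\le2M/q=2\eta. \tag{8}$$

We use Le Cam's (1960) inequality in the following form. Suppose that independent trials each fall in at most one of several categories, and that trial $i$ falls in some category with probability $p_i$. Then the vector of category counts is within total variation distance $\sum_ip_i^2$ of a vector of independent Poisson variables with the same means.

Take the coarse cells $a,\dots,p$ as the categories. For the items in $T$, the distance is at most $2M\delta$. For the $J$ extra draws in $Z_c$, it is at most $M\delta$. By (5) and (R1), the two vectors of means differ by at most $2\eta$ in $\ell_1$ norm, and this bounds the distance between the two Poisson vectors.

The slots contribute identically to $Z$ and $Z_c$. The total variation distance between these two vectors is therefore at most $3M\delta+2\eta\le3\eta$. Since $0\le\bar F\le1$,

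$$|\mathbb E[\bar F(\Lambda\|Z)]-\mathbb E[\bar F(\Lambda\|Z_c)]|\le3\eta. \tag{9}$$

**Lower levels.** Let $t$ be an endpoint of band $\ell$. The count $N(t)$ is a sum of independent Bernoulli variables. By (R2), its mean is within $\eta\rho_\ell$ of $\Lambda(t)$, so its variance is at most $2\rho_\ell$. By Chebyshev's inequality, $|N(t)-\Lambda(t)|\le2\eta\rho_\ell$ holds at both endpoints of every band, except with probability
$$\sum_{\ell\ge1}\frac{4}{\eta^2\rho_\ell}\le\frac{8}{\eta^4M}=8\eta .$$

Suppose that this event holds. Both $N$ and $\Lambda$ are nonincreasing. Also, $\Lambda$ varies by at most $\eta M$ on band 1, and by at most $\eta\rho_{\ell-1}$ on band $\ell\ge2$. It follows that
$$|N(t)-\Lambda(t)|\le4\eta\max\{\Lambda(t),M\}\quad\text{for all }t.$$

Let $G=\{t:\theta_{a-1}<t<\theta_a\}$. By (5), $\Lambda\ge M-1$ on the lower levels outside $G$. Consequently, for both $(A,A')=(N,\Lambda)$ and $(A,A')=(\Lambda,N)$, we have on the lower levels
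$$(1-5\eta)A\le A'+M\mathbb 1_G\qquad\text{and}\qquad A'\ge e(\theta_{a-1}).$$

By (3), adding $\mathbb 1_G$ to a vector that dominates $e(\theta_{a-1})$ increases $\bar F$ by at most $\bar\phi(\theta_a-1)-\bar\phi(\theta_{a-1})\le1/q$. Concavity, monotonicity and $\bar F(0)=0$ now give
$$(1-5\eta)\bar F(A\|Z)\le\bar F\big((A'+M\mathbb 1_G)\|Z\big)\le\bar F(A'\|Z)+M/q .$$
Thus $|\bar F(N\|Z)-\bar F(\Lambda\|Z)|\le6\eta$ on this event. Including the failure probability,

$$|\mathbb E[\bar F(N\|Z)]-\mathbb E[\bar F(\Lambda\|Z)]|\le14\eta. \tag{10}$$

**Combining the estimates.** By (7)–(10), $\bar u(S)$ is within $21\eta$ of $\mathbb E[\bar F(\Lambda\|Z_c)]$. By (R3) and the rounding of the $w_i$, the quantity $w(S)$ is within $2\eta$ of $\sum_s\hat w_s+\sum_iy_iw_i$. Lemma 3.1 adds $2\eta$, which proves (i).

**Part (ii).** Let $u(S)\le V$ and $\Lambda_S=\sum_{i\in S}\Lambda_i$, with $\Lambda_S(D+1)=0$. Choose the smallest $a\ge1$ such that $\Lambda_S(\theta_a)\le M$.

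By Lemma 3.1, $w(S)\le2V$. At most $M/\delta+2/\delta\le J$ items of $S$ are therefore not light. Each of them has $w_i\le u(S)\le V$, so it has a type. Create a slot for each such item and concentrate $x_s$ on it. Let $T$ consist of the remaining items and put $y=\mathbb 1_T$. Obtain $\lambda_b$ by rounding $\sum_{i\in T}\pi_{ib}$ down to a multiple of $\eta/q$.

Since fine cells refine coarse cells, $0\le\Lambda_S(\theta_b)-\Lambda_\omega(\theta_b)\le J/q'\le1$ for all $b\ge1$. Hence (5) holds. Finally $\Delta=0$, so $S$ realizes $\omega$. ∎

### A.3 Proof of Lemma 4.1

We first prove a rounding statement by the counting method of Beck and Fiala (1981).

**Lemma A.1.** Consider a bipartite graph with items on one side, and slots and pools on the other. Its edge weights lie in $[0,1]$ and sum to 1 at each item and each slot. Every pool has a list of linear forms in the weights of its edges. Each form has an *allowance* $\kappa$, and $\sum1/\kappa\le1/2$ at every pool.

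Then the weights can be rounded to $\{0,1\}$ in polynomial time, preserving zero weights and the sums at items and slots. Each form changes by at most its allowance times its largest absolute coefficient.

*Proof.* We only ever change fractional edges. Suppose that $E>0$ of them remain. Call a form *active* if its pool has more than $\kappa$ fractional edges. We seek a nonzero direction that preserves the item sums, the slot sums and the active forms.

An item or slot with a fractional edge has at least two. A pool with $\nu>0$ fractional edges has fewer than $\nu/2$ active forms, because each active form has $1<\nu/\kappa$. Thus, if some pool has a fractional edge, there are fewer than $E/2+E/2$ equations in $E$ unknowns, and a direction exists. Otherwise, the fractional edges contain an even cycle of items and slots, and alternating signs give a direction.

Move in this direction until another edge becomes integral, and repeat. A form is unchanged while it is active. After it becomes inactive, at most $\kappa$ of its variables change, each by at most 1. ∎

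**One configuration per team.** Every team with $z_{jc}=1$ keeps $\omega_{jc}$. For each split configuration $c$, list the teams with $0<z_{jc}<1$ in nonincreasing order of $k_j$. Lay intervals of lengths $z_{jc}$ end to end, starting at 0, and cut at the integers.

Discard the first piece and any final piece of length less than 1. This removes weight at most 2, and hence value at most $2V_c$. For each remaining piece, average the $\omega_{jc}$ according to the lengths of their intervals within it. The average lies in $\mathcal P_c$. Averaging preserves the total load and, by concavity of $v_c$, does not decrease the total value.

The size of such an average is at most $k_j$ for every team $j$ that appears in the preceding piece. Match the average fractionally to those teams, using their lengths in the preceding piece. Over all configurations, each average has total weight 1 and each team has weight at most $\sum_cz_{jc}\le1$. There is therefore an integral matching that covers all the averages. Each team now has at most one fractional team, of the right class and of size at most $k_j$.

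**Assigning items.** For each fractional team $(x,y)$, create its slots, with edge weights $x_s$, and one pool, with edge weights $y$. One further pool, with no forms, takes the unused weight of every item. Apply Lemma A.1 with the following forms at each team's pool.

| Form | Allowance | Coefficients at most |
|---|---|---|
| $\sum_iy_i$ | $8$ | $1$ |
| $\sum_iy_iw_i$ | $8$ | $\delta V_c$ |
| $\sum_iy_i\pi_{ib}$, for $a\le b\le p$ | $8q$ | $\delta$ |
| $\sum_iy_i\Lambda_i(t)$, for each endpoint $t$ of band $\ell$ | $32\ell^2$ | $1$ |

The reciprocals of the allowances sum to at most $3/8+\sum_\ell1/(16\ell^2)<1/2$. After rounding, every slot holds one item, and each team exceeds its size by at most 8. Remove at most 8 items from its pool to restore feasibility.

The errors in (R1) are now at most $(8q+8)\delta\le\eta/q$. The error in (R3) is at most $16\delta V_c\le\epsilon V_c$. The errors in (R2) are at most $40\ell^2$. Since $(1+\eta)^\ell\ge\eta^2\ell^2/8$,
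$$\eta\rho_\ell=\eta^{-3}(1+\eta)^{\ell-1}\ge\frac{\ell^2}{16\eta}\ge40\ell^2 .$$
Every resulting set therefore realizes its fractional team $\omega$. By Theorem 3.2(i), it is worth at least $v_c(\omega)-25\epsilon V_c$. ∎

### A.4 Proof of Theorem 4.2

**Rounding loss.** The scales of the low configurations of class $\tau$ sum to at most $K\cdot2\epsilon U_\tau/K=2\epsilon U_\tau$. Also, $\sum_\tau U_\tau\le2U$. Only low configurations can be split. For every choice in Algorithm 2, Lemma 4.1 therefore yields welfare at least $\Phi-8\epsilon U$. It remains to find one choice for which this quantity is large.

**A good choice.** By subadditivity, $\mu\le\mathrm{OPT}\le n\mu$. Some enumerated $U$ thus satisfies $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. Fix an optimal allocation, and let $O_\tau$ be the welfare of class $\tau$. Take $g_\tau=\max\{1,\lceil dO_\tau/U\rceil\}$. Then $\sum_\tau g_\tau\le2d$ and $U_\tau\ge O_\tau$.

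In class $\tau$, discard every set worth at most $\epsilon U_\tau/m$. The total loss is at most $4\epsilon\,\mathrm{OPT}$. Each remaining set $S$ has an available scale $V$ with $V/2<u_j(S)\le V$. Give it a configuration and a fractional team using Theorem 3.2(ii).

A set with a high configuration is worth more than $\epsilon U_\tau/(2K)$, so class $\tau$ has at most $\epsilon R$ such sets. If the class has more than $R$ teams, empty the $\epsilon R$ least valuable of its $R$ largest teams. This loses at most $\epsilon O_\tau$. Move into the emptied teams all sets with high configurations that are held outside the $R$ largest teams. These moves respect the size constraints.

The resulting allocation is a plan for one of the choices in step 3. By Theorem 3.2(i), each of its sets contributes at least $u_j(S)-50\epsilon V\ge(1-100\epsilon)u_j(S)$ to $\Phi$. The output therefore has welfare at least
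$$(1-100\epsilon)(1-5\epsilon)\mathrm{OPT}-\epsilon\mu-8\epsilon U\ \ge\ (1-122\epsilon)\mathrm{OPT}.$$
Rescaling $\epsilon$ gives the stated guarantee.

**Running time.** Step 1 has $O(4^d\log(2n))$ choices. Each class has at most $K(1+\log_2(K/\epsilon))$ high configurations, so step 3 has at most $2^{C(\epsilon)d}$ choices with $C(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}$. Each concave program, and the final rounding, takes time polynomial in $|I|$ and $2^{\mathrm{poly}(1/\epsilon)}$. ∎

### A.5 Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** In each case we reduce to $O(\epsilon^{-1}\log(n/\epsilon))$ classes, losing a factor $1-O(\epsilon)$, and apply Theorem 4.2.

For (i), let $\alpha=\max_j\alpha_j$. Teams with $\alpha_j\le\epsilon\alpha/n$ contribute at most $\epsilon\alpha\max_iu(\{i\})\le\epsilon\,\mathrm{OPT}$ in total. Discard them and round the other weights to powers of $1+\epsilon$.

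For (ii), we may assume $h_j\le n$. Round $h_j$ down to an integer $h'$ of the form $\lceil(1+\epsilon)^s\rceil$. The sum of the top $h'$ values is at least $h'/h_j\ge1/(1+\epsilon)$ times the sum of the top $h_j$ values.

For (iii), the norms $\|x\|_r$ and $\|x\|_{r'}$ differ by a factor of at most $n^{|1/r-1/r'|}$. Round $1/r_j$ up to a multiple of $1/\lceil\epsilon^{-1}\log(2n)\rceil$. ∎

**Corollary 4.2.** Let LP be the optimum of the linear program in which each team chooses a distribution over sets of size at most $k_j$, and each item is used with total probability at most 1. By duality, there are prices $\mathsf p\ge0$ with
$$\mathrm{LP}=\mathsf p(\Omega)+\sum_j\max_{|S|\le k_j}\big(u_j(S)-\mathsf p(S)\big).$$
For these prices, the left side of the corollary equals $\mathrm{LP}-\mathrm{OPT}$.

Take an optimal LP solution. Give each of its sets of positive value a scale $V=2^{-s}u^*$ with $V/2<u_j(S)\le V$, and apply Theorem 3.2(ii). For each team and configuration, average the resulting fractional teams. By concavity, this gives a plan of value at least $(1-100\epsilon)\mathrm{LP}$. Lemma 4.1 then gives
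$$\mathrm{OPT}\ge(1-100\epsilon)\mathrm{LP}-4Kd\,u^*.$$
Rearranging and rescaling $\epsilon$ proves the claim. ∎

### A.6 Proof of Theorem 5.1

Petrank (1994) proved the following for some $\gamma>0$. Given a three-dimensional matching instance with three parts of size $m$, it is NP-hard to distinguish whether it has a perfect matching or has no matching larger than $(1-\gamma)m$. We may assume that $m$ is large.

**Items.** Take $L=\Theta(\log m)$ levels, divided into three equal blocks, one for each part. Give each vertex $v$ a vector $\sigma_v$ that is $\pm1$ on its part's block and 0 elsewhere. We require that each vector sum to zero and that distinct vectors have inner product at most $0.1L/3$. The greedy Gilbert–Varshamov construction finds such vectors in polynomial time, with zero sums obtained by appending to each word its negation. For a triple $T$, let $\sigma_T=\sum_{v\in T}\sigma_v\in\{\pm1\}^L$.

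Put $r_t=4^{2L-t}$ and $k=3\cdot4^{2L}$. There are $m$ teams of size $k$. Each vertex $v$ has $k/3$ items, with
$$\mathbb P(X\ge t)=r_t(5+3\sigma_v(t))/k,\qquad t=1,\dots,L.$$
These numbers are nonincreasing in $t$ and at most $2/3$, so they define a distribution.

**Valuation function.** Given $N$, let $\nu_t=N(t)/r_t$. Let $y_t$ be $\nu_t-5$ clipped to $[-1,1]$, and let $\bar y$ be the mean of the $y_t$. Define
$$F(N)=5+\frac8L\sum_t\min\{\nu_t,4\}+\Psi(y),\qquad \Psi(y)=4\bar y-\bar y^2+\sum_T\Big(\frac{\langle\sigma_T,y\rangle}L-0.99\Big)_+^2,$$
where $T$ ranges over the triples of the instance. As in Mirrokni et al. (2008), a symmetric concave function is perturbed to reward particular unbalanced inputs.

Call $T$ *active* if its term is positive. The vectors of distinct triples disagree in at least $0.15L$ coordinates, so $\|\sigma_T+\sigma_{T'}\|_1\le1.7L$. Hence at most one triple is active at any $y\in[-1,1]^L$.

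The gradient of $\Psi$ is continuous and piecewise linear, with coordinates in $[0,8/L]$. On each piece, every second partial derivative is either $-2/L^2$ or $(-2+2\sigma_T(t)\sigma_T(t'))/L^2$, and is thus nonpositive.

The right derivative of $F$ in $\nu_t$ equals $8/L$ for $\nu_t<4$, equals $\partial_t\Psi(y)$ for $4\le\nu_t<6$, and equals 0 for $\nu_t\ge6$. It is nonnegative and nonincreasing in every coordinate. Therefore $F$ is nondecreasing and satisfies (3). Also $F(0)=0$.

**Team values.** There are $mk$ items, so we may assume that every team is full. Let a team $S$ hold a fraction $\lambda_v$ of the items of vertex $v$. Then $\sum_v\lambda_v=3$ and $\mathbb E[\nu_t]=5+\xi_t$, where $\xi=\sum_v\lambda_v\sigma_v$.

Each $\nu_t$ has variance at most $8/r_t\le8\cdot4^{-L}$. By the derivative bound, $u(S)=F(\mathbb E[N])\pm O(2^{-L})$.

At the point $\mathbb E[N]$, we have $y_t\le\xi_t+(4-\nu_t)_+$ and $\sum_t\xi_t=0$. Thus $4\bar y\le\frac4L\sum_t(4-\nu_t)_+$. It follows that $F(\mathbb E[N])\le37$ if no triple is active, and that $F(\mathbb E[N])\le37+10^{-4}$ always. The latter value is attained when $S$ consists of the items of a triple.

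Suppose that $T$ is active at $\mathbb E[N]$. Then $\|y\|_1>0.99L$. Since $\|y\|_1+\|\xi-y\|_1=\|\xi\|_1\le L$, we get $\|\xi-y\|_1<0.01L$. For each $v\in T$,
$$(\lambda_v+0.3)\frac L3\ \ge\ \langle\sigma_v,\xi\rangle\ >\ 0.99L-\frac{2L}3-0.01L=0.94\,\frac L3 .$$
Hence $\lambda_v>1/2$. The active triples of different teams are therefore disjoint.

A perfect matching gives welfare $(37+10^{-4}-o(1))m$. In the other case, the welfare is at most $(37+(1-\gamma)10^{-4}+o(1))m$. This is a constant relative gap. ∎

### A.7 Proof of Theorem 5.2

Consider 3-CNF formulas with $n_0$ variables, each occurring at least once and at most $b$ times. For suitable constants $b$ and $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses (Arora et al., 1998; Papadimitriou and Yannakakis, 1991). Gap-ETH, in its bounded-occurrence form, states that for suitable constants this cannot be done in time $2^{o(n_0)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

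**Items.** Create $b$ items for each literal, so $n=2bn_0$. Associate a distinct item of a literal with each occurrence of that literal. Item $i$ has value $n+1-i$ or $n+i$, each with probability $1/2$. For an item $s$, define
$$\psi_s(x)=\mathbb 1\{x\ge n+1-s\}+\mathbb 1\{x\ge n+s\}.$$
Checking the cases $i<s$, $i=s$ and $i>s$ gives $\mathbb E[\psi_s(X_i)]=1+\frac12\mathbb 1\{i=s\}$.

**Teams.** There is a team of size 1 for each clause and a team of size $b$ for each variable. The sizes sum to at most $n$, so we may assume that all teams are full.

A clause team has the additive function $f(x)=\sum_i\sum_s\psi_s(x_i)$, where $s$ ranges over the items of its occurrences. Its value is maximal on these items and lower by $1/2$ on every other item.

For a pair of items $A=\{s,s'\}$, let $\psi_A=\psi_s+\psi_{s'}$ and
$$f_A(x)=g\Big(\sum_i\psi_A(x_i)\Big)+\frac12\sum_i\psi_A(x_i)^2,$$
where $g(z)=4bz-z^2/2$ on $[0,4b]$ and $g$ is constant afterwards. This function is count-concave. On $b$ items it equals $4b\sum_i\psi_A(x_i)-\sum_{i<i'}\psi_A(x_i)\psi_A(x_{i'})$. By independence, for $|S|=b$,
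$$\mathbb E[f_A(X_S)]=\text{const}+(b+1)|S\cap A|-\tfrac14\mathbb 1\{A\subseteq S\}.$$

A variable team uses the sum of $f_A$ over all pairs consisting of one item of its positive literal and one of its negative literal. If it holds $n_+$ and $n_-$ items of these literals, its value is
$$\text{const}+b(b+1)(n_++n_-)-n_+n_-/4.$$
This is maximal exactly when the team holds all the items of one of its two literals. Otherwise it is lower by at least $1/4$.

**Gap.** If the formula is satisfiable, give each variable team the items of its false literal, and each clause team the item of one of its true occurrences. Every team then attains its maximum.

Conversely, suppose that only $t$ teams fall short of their maxima. For every variable team that attains its maximum, make the literal it holds false, and set the remaining variables arbitrarily. A clause is satisfied unless its own team, or the team of one of its variables, falls short. At most $bt$ clauses are therefore violated.

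There are at least $n_0/3$ clauses, so in the unsatisfiable case $t\ge\gamma n_0/(3b)$. Each of these teams loses at least $1/4$, while the sum of all the maxima is $O(n_0)$. This is a constant relative gap. Since $d\le(b+1)n_0$ and the instance has polynomial size, both claims follow. ∎
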